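# Convergence Time of Differential Evolution With Plus Selection on Convex Landscapes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Differential evolution (DE) has no step-size rule. Its mutations are scaled differences of population members, so it stalls if the population collapses too early. We bound the convergence time of a DE with finite population: the $(\mu+\lambda)$ evolutionary algorithm with $\mu=\lambda=N$, uniform initialization, rand/1 mutation, no crossover, and a scale factor drawn from a fixed heavy-tailed law, such as any Cauchy law. Consider any continuous convex function on an $n$-dimensional convex body whose minimizers form a set of volume zero. With high probability, the whole population reaches relative accuracy $\varepsilon$ in $O(\log(1/\varepsilon)\log\log(1/\varepsilon))$ generations, provided that $N$ exceeds a power of $\log(1/\varepsilon)$. The constants and the power depend only on $n$ and on the law of the scale factor. Smoothness and conditioning play no role. If the sublevel sets have bounded asymmetry about the optimum, $O(\log(1/\varepsilon))$ generations suffice.**

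***Index Terms*—Convex optimization, differential evolution, evolutionary computation, hitting time, stochastic processes.**

## I. Introduction

An evolutionary algorithm (EA) on continuous space can converge quickly only if its mutations shrink together with the region that remains to be searched. Evolution strategies achieve this by an explicit adaptation rule. Differential evolution (DE) [15] relies on the population alone: an offspring is one member plus a multiple of the difference between two others. The expectation is that the population takes on the size and shape of the current sublevel set. The danger is that it contracts to a point, or flattens against a hyperplane, while the optimum is still far away.

Agapie *et al.* [1] model elitist $(\mu+\lambda)$ EAs as renewal processes. Their hitting time estimates assume a positive lower bound on the expected progress in one step. They work out such a bound for one individual with constant mutation on the SPHERE, subject to a monotonicity conjecture, and identify progress estimates as the main challenge of the theory. For DE no bound of this kind holds uniformly over populations, because a collapsed population makes no progress. Our goal is to prove that collapse does not occur, and to derive a convergence time from that.

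The approach draws on the following ideas.

1) Agapie *et al.* [1], for counting progress in renewals and reducing it to volumes, and Zabinsky and Smith [18], for an ideal search that samples uniformly from shrinking sublevel sets.
2) Del Moral and Guionnet [4], for writing the error of a finite population as a sum of sampling errors transported by positive operators.
3) Bárány and Grinberg [2], for balancing a sequence of vectors by signs.
4) The contraction of a convex body toward one of its points, a standard device of convex optimization.

The theory of DE is surveyed in [14]. Zaharie [19] computed the effect of variation on the population variance, and Ghosh *et al.* [5] studied the evolution of a population density. Hu *et al.* [7] obtained global convergence after adding a global mutation. Locatelli and Vasile [10] showed that basic DE can converge to a nonoptimal point of a convex function, and restored convergence on strictly convex functions by modifying the algorithm. Recent hitting time bounds are expressed through success probabilities along the run [13], or through a drift inequality that must be verified separately [11]. We know of no earlier unconditional bound for a finite DE population that is polylogarithmic in $1/\varepsilon$, even on the SPHERE.

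Rates are available for elitist strategies with a step-size rule, on the SPHERE with a population [8] and on smooth strongly convex functions with one individual [12]. Their dependence on $n$ is much better than ours. They need smoothness, however, and on sharp ridges the $(1+1)$ strategy can converge prematurely [6].

The contribution of this paper has two parts. Both concern the algorithm of Section II, with a horizon of $T$ generations and a population of size $N\ge T^\gamma$, where $\gamma$ depends only on $n$ and on the law of the scale factor.

1) With high probability, the population stays close to a density that is nowhere much larger than the uniform density on the current sublevel set. Thus it does not collapse (Proposition 1 and Theorem 5.1).
2) The volume of that set is halved every $O(\log T)$ generations on every convex landscape. It decreases at a constant geometric rate, up to a factor polynomial in $T$, on landscapes of bounded asymmetry (Theorem 6.1).

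A number of evaluations polylogarithmic in $1/\varepsilon$ therefore suffices (Corollary 6.2). These are results for fixed $n$. They do not cover the one-to-one selection or the binomial crossover of [15], nor a bounded scale factor.

Section II defines the algorithm. Section III represents the population as a linear process with noise. Section IV bounds the linear process geometrically, and Section V shows that the noise stays small. Section VI derives the convergence time, and Section VII concludes.

## II. Differential Versus Constant Mutation

Let $\Omega\subset\Re^n$ be a compact convex set with nonempty interior. We write $|A|$ for the volume of a set $A$.

*Definition 1:* A continuous function $f:\Omega\to\Re$ is a *convex landscape* if its sublevel sets $\{x\in\Omega\mid f(x)\le\ell\}$ are convex and its level sets $\{f=\ell\}$ have volume zero. It is $\kappa$-*balanced*, $\kappa\ge1$, if for some minimizer $x^*$ every sublevel set $K$, including $\Omega$, satisfies

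$$x^*-\kappa^{-1}(K-x^*)\subset K. \tag{1}$$

Every continuous convex function whose minimizers have volume zero is a convex landscape, and so is every continuous strictly increasing transform of it.

Suppose that $\Omega$ satisfies (1), which is true for some $\kappa$ whenever $x^*$ is interior. Then all positive definite quadratics and all norms centered at $x^*$ are $\kappa$-balanced, whatever their conditioning. A smooth strongly convex function with minimizer $x^*$ is balanced as well, if $\kappa$ is also at least the square root of its condition number.

We set $f=+\infty$ outside $\Omega$. The $(N+N)$ DE starts from $N\ge3$ independent uniform points of $\Omega$. Each generation consists of two steps.

1) *Mutation:* Produce $N$ offspring independently. For each, choose three distinct members $x_a,x_b,x_c$ uniformly at random, draw a scale factor $F$ with density $g$, and form $x_a+F(x_b-x_c)$.
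2) *Selection:* Keep the best $N$ among the $N$ parents and the $N$ offspring.

This is the $(\mu+\lambda)$ EA of [1] with the rand/1 mutation of [15]. Plus selection is one of the established population models for DE [16]. The density $g$ never changes, and we impose the following condition on it.

| | |
|---|---|
| $G$: | $g$ is continuously differentiable, and there is an $L\ge1$ with $\lvert g'(F)\rvert\le L\,g(F)/(1+\lvert F\rvert)$ for all $F$. |

Condition $G$ holds for every Cauchy or Student law, with any location and scale. It also holds for the mixture of a normal and a Cauchy law used in [17].

Since $x_b$ and $x_c$ are exchangeable, we may replace $g$ by its even part, which also satisfies $G$. From now on $g$ is even. Integrating $G$ gives, for $0<\theta\le1$,

$$g(\theta F)\ge\theta^Lg(F),\qquad g(F)\ge g(0)(1+|F|)^{-L},\qquad \sup g\le\int|g'|\le L, \tag{2}$$

with $g(0)>0$.

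*Remark 1:* Under a constant mutation with bounded density, such as the uniform mutation of [1], each offspring hits a target of volume $v$ with probability $O(v)$. Reaching it takes at least of order $1/v$ evaluations, whatever the population size. For the $(N+N)$ DE we shall obtain a power of $\log(1/v)$.

Throughout, $c$ and $C$ denote positive constants that depend only on $n$ and $g$, and may change from line to line. We fix an integer horizon $T\ge T_0(n,g)$, with $T_0$ large enough for the estimates below, and put

$$\eta=T^{-2n-1}.$$

The algorithm commutes with invertible affine maps, so we may change coordinates freely. By John's theorem [9], every convex body $K$ has affine coordinates in which $B(0,1)\subset K\subset B(0,n)$. We call them *John coordinates* of $K$. We also use the fact that a convex set containing $B(0,1)$ and a point of norm $R$ has volume at least $cR$.

## III. The Population Is a Perturbed Linear Process

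Put $K_0=\Omega$. For $t\ge1$, let $K_t$ be the sublevel set of the worst member of generation $t$. By elitism, $K_0\supset K_1\supset\cdots$. The table lists the other random objects.

| Symbol | Interpretation |
|---|---|
| $\pi_t$ | empirical distribution of generation $t$ |
| $D_t$ | law of $y-z$, for $y,z$ independent with law $\pi_t$ |
| $P_t$ | operator $P_t\varphi(x)=E\,\varphi(x+Fd)$, for independent $F\sim g$ and $d\sim D_t$ |
| $\nu_t$ | ideal offspring law, $\nu_t(\varphi)=\pi_t(P_t\varphi)$ |
| $\hat\nu_t$ | empirical distribution of the $N$ offspring of generation $t$ |

Expectations over $F$ and $d$ refer to auxiliary variables, with the run of the algorithm held fixed. The operator $P_t$ is a symmetric convolution.

Given the past, the offspring are independent. Their common law is within $3/N$ of $\nu_t$ in total variation, since three independent indices fail to be distinct with probability at most $3/N$.

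*Lemma 1:* With probability 1, for all $t$,

$$\pi_{t+1}=1_{K_{t+1}}(\pi_t+\hat\nu_t). \tag{3}$$

*Proof:* It suffices to exclude ties between finite fitness values. Each individual is an affine combination of the initial points. Its coefficient vector depends only on the scale factors and on the pedigree, for which there are finitely many possibilities up to a given generation.

Fix a pedigree. A new coefficient vector has the form $w_a+F(w_b-w_c)$. By induction, all these vectors are distinct for almost all scale factors. Their entries sum to 1, so any two are linearly independent. Hence any two individuals have a joint density on $\Re^{2n}$, and the set $\{f(x)=f(y)<\infty\}$ has volume zero there. ■

*Definition 2:* The *shadow* of the run is the sequence of functions

$$m_0=\frac{1_\Omega}{|\Omega|},\qquad m_{t+1}=1_{K_{t+1}}(m_t+P_tm_t). \tag{4}$$

We identify $m_t$ with the measure $m_t(x)\,dx$. The shadow is not an infinite-population model. It uses the differences and the selection thresholds of the actual finite population.

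For a finite signed measure $\xi$, let

$$\|\xi\|=\sup\{|\xi(A)|\ \mid\ A\text{ a convex Borel set}\}.$$

We call generation $t$ *regular* if $\|\pi_s-m_s\|\le\eta$ for all $s\le t$. In that case each of these $m_s$ has total mass between $1/2$ and $2$. The sampling errors are

$$\xi_0=\pi_0-m_0,\qquad \xi_{s+1}=\hat\nu_s-\nu_s.$$

*Lemma 2:* Given $t$ and a convex Borel set $A$, define

$$\psi_{t+1}=1_{A\cap K_{t+1}},\qquad \psi_s=\psi_{s+1}+1_{K_s}P_s\psi_{s+1}\quad(s=t,\dots,0). \tag{5}$$

Then $\psi_s$ is nonnegative, vanishes outside $K_s$, and satisfies $m_s(\psi_s)=m_{t+1}(A)$. Moreover,

$$\pi_{t+1}(A)-m_{t+1}(A)=\sum_{s=0}^{t+1}\xi_s(\psi_s). \tag{6}$$

*Proof:* The sign and the support follow by induction. By (4) and the symmetry of $P_s$, we have $m_{s+1}(\psi_{s+1})=m_s(\psi_s)$. By (3), we have $\pi_{s+1}(\psi_{s+1})=\pi_s(\psi_s)+\xi_{s+1}(\psi_{s+1})$. Subtract and sum over $s$. ■

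## IV. Homotheties, Volumes and Densities

### A. Contracting a Line of Descent

Consider a chain of individuals, each obtained from the preceding one by adding a scaled difference. Contract the whole chain toward a point of the current sublevel set. By convexity, the new chain survives every selection that the old one survived. It uses the same differences, with slightly smaller scale factors, so it is almost as likely. The next lemma makes this precise. It holds for every run, however degenerate the differences may be.

*Lemma 3:* For all $t$, $z\in K_t$, $y\in\Re^n$ and $0<\theta\le1$,

$$m_t\big(z+\theta(y-z)\big)\ge\theta^{(L+1)t}\,m_t(y). \tag{7}$$

*Proof:* Write $Hy=z+\theta(y-z)$. For $t=0$ the claim is the convexity of $\Omega$. Assume it for $t$, and let $z\in K_{t+1}\subset K_t$. We may assume $y\in K_{t+1}$, so that $Hy\in K_{t+1}$. Since $Hy+\theta Fd=H(y+Fd)$, a change of variable and (2) give

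$$P_tm_t(Hy)=E\int\theta g(\theta F)\,m_t\big(H(y+Fd)\big)\,dF\ge\theta^{(L+1)(t+1)}P_tm_t(y).$$

Add the inequality for $m_t(Hy)$ and use (4). ■

### B. Upper and Lower Bounds on the Shadow

*Proposition 1:* If generation $t\le T$ is regular, then

$$|K_t|\ge2^{-t-1}|\Omega|,\qquad m_t(y)\le\frac{CT^n}{|K_t|}\quad\text{for all }y, \tag{8}$$

and

$$m_{t+1}(x)\ge\frac{c\,T^{-L-4n}}{|K_t|}\quad\text{for all }x\in K_{t+1}. \tag{9}$$

*Proof:* By (4), $m_t\le2^t/|\Omega|$. The mass of $m_t$ is at least $1/2$, which gives the first part of (8).

Take $\theta=1-1/T$ in (7), so that $\theta^{(L+1)t}\ge4^{-L-1}$. As $z$ ranges over $K_t$, we find

$$m_t\ge4^{-L-1}m_t(y)\quad\text{on}\quad\theta y+T^{-1}K_t. \tag{10}$$

This set has volume $|K_t|/T^n$, and the mass of $m_t$ is at most 2. The second part of (8) follows.

For (9), use John coordinates of $K_t$. Some $y$ has $m_t(y)\ge1/(2|K_t|)$. By (10), there is a ball $B(w,1/T)\subset K_t$ on which $m_t\ge c$. Fix $x\in K_{t+1}$ and put

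$$v=w-x,\qquad F_0=4nT,\qquad \rho=\frac1{4TF_0}.$$

Since $|v|\le2n$, the balls $B(w+v/F_0,\rho)$ and $B(w,\rho)$ lie in $B(w,1/T)$. By regularity, each has $\pi_t$-mass at least $c\rho^n-\eta\ge cT^{-2n}$.

Hence $d\sim D_t$ satisfies $|d-v/F_0|\le2\rho$ with probability at least $cT^{-4n}$. Such a $d$ has length at most $1/T$. If in addition $F\in[F_0,F_0+1/4]$, then

$$|x+Fd-w|\le2\rho F_0+\frac{|d|}4<\frac1T.$$

By (2), this range of $F$ has probability at least $cT^{-L}$. Thus $P_tm_t(x)\ge cT^{-L-4n}$. Since $|K_t|\ge c$ in these coordinates, (9) follows. ■

### C. The Differences Span the Space

*Lemma 4:* Let generation $t\le T$ be regular, let $u_1,\dots,u_n\le t$, and let $d_i\sim D_{u_i}$ be independent. Then, except with probability $CT^{-n-1}$,

$$|\det(d_1,\dots,d_n)|\ge c\,\eta^n|K_t|. \tag{11}$$

*Proof:* Inequality (11) is affine invariant, so we use John coordinates of $K_t$. For $u\le t$, the body $K_u$ has width at least 2 in every direction. Comparison with the double cone over a hyperplane section shows that the section has area at most $n|K_u|/2$. A slab of thickness $2\eta$ therefore meets $K_u$ in volume at most $n\eta|K_u|$. By (8) and regularity, its $\pi_u$-mass is at most

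$$CT^n\eta+\eta\le CT^{-n-1}.$$

Given $d_1,\dots,d_{i-1}$, choose a unit vector $e$ orthogonal to them. Write $d_i=y-z$ and condition on $z$. The slab estimate shows that $|e\cdot d_i|\le\eta$ has probability at most $CT^{-n-1}$. If none of these $n$ events occurs, the determinant has modulus at least $\eta^n$. Finally, $|K_t|\le C$. ■

## V. Stability of the Sampling Error

A direct use of (5) lets an error double in each generation. That would require a population exponential in $T$, and give no improvement on random search. We show that the amplification is only polynomial. Put

$$b=\lceil L\rceil+2n^2+6n+1,\qquad q=b+2n+3,\qquad h=T^{-(q+2n^2+2n+1)}.$$

### A. Propagation of an Error

For a bounded Borel function $\varphi$, let

$$\|\varphi\|_*=\sup\{|\xi(\varphi)|\ \mid\ \|\xi\|\le1\}.$$

This quantity has the following properties.

1) The indicator of a convex set has norm at most 1.
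2) Translation, and multiplication by the indicator of a convex set, do not increase the norm. Indeed, neither translating $\xi$ nor restricting it to a convex set increases $\|\xi\|$.
3) The norm of an integral of functions is at most the integral of their norms, by Fubini's theorem.
4) If $\ell$ is affine, multiplication by $g(\ell(x))$ increases the norm by a factor of at most $L$. This follows from $g(\ell(x))=\int g'(s)1\{s\le\ell(x)\}\,ds$, properties 2 and 3, and (2).

*Proposition 2:* If generation $t<T$ is regular, the functions (5) satisfy $\|\psi_s\|_*\le T^b$ for all $s\le t+1$.

*Proof:* Let $R_u=1_{K_u}P_u$ and $\chi=1_{A\cap K_{t+1}}$. The operators $R_u$ do not increase the norm, so $M=\max_s\|\psi_s\|_*$ is finite. From (5),

$$\psi_s=\chi+\sum_{u=s}^tR_u\psi_{u+1}.$$

Apply this identity $n$ times:

$$\psi_s=\sum_{j=0}^{n-1}\ \sum_{s\le u_1<\dots<u_j\le t}R_{u_1}\cdots R_{u_j}\chi+\sum_{s\le u_1<\dots<u_n\le t}R_{u_1}\cdots R_{u_n}\psi_{u_n+1}. \tag{12}$$

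The first part has norm at most $nT^{n-1}$.

Fix a term of the second part, and write $u=u_n$. It is the expectation, over independent $d_i\sim D_{u_i}$, of

$$\Psi(x)=\int\psi_{u+1}\Big(x+\sum_{i=1}^nF_id_i\Big)\prod_{j=1}^n\Big[g(F_j)\,1\Big\{x+\sum_{i<j}F_id_i\in K_{u_j}\Big\}\Big]\,dF_1\cdots dF_n.$$

Properties 2 and 3 give $\|\Psi\|_*\le M$ for any $d_1,\dots,d_n$.

Suppose now that (11) holds with $K_u$ in place of $K_t$. Substitute $y=x+\sum_iF_id_i$ for the variables $F_i$. For fixed $y$, each $F_j$ is an affine function of $x$, and each indicator describes a convex set of points $x$. Properties 1–4 give

$$\|\Psi\|_*\le\frac{L^n}{c\,\eta^n|K_u|}\int\psi_{u+1}(y)\,dy.$$

By Lemma 2, $m_{u+1}(\psi_{u+1})=m_{t+1}(A)$. This is at most twice the mass of $m_t$, hence at most 4. The lower bound (9) then yields

$$\int\psi_{u+1}(y)\,dy\le CT^{L+4n}|K_u|.$$

So in this case $\|\Psi\|_*\le C\eta^{-n}T^{L+4n}$.

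By Lemma 4, the other case has probability at most $CT^{-n-1}$. The second part of (12) has at most $T^n$ terms. Therefore

$$M\le nT^{n-1}+CT^{L+2n^2+6n}+\frac CT M,$$

and $M\le T^b$ for large $T$. ■

### B. The Error of One Generation

The law $\nu_t$ is concentrated on finitely many lines, and convex sets form a class of infinite Vapnik–Chervonenkis dimension when $n\ge2$. A uniform law of large numbers is therefore not automatic. We first control unions of small cubes, then show that $\nu_t$ puts little mass near any convex surface.

For $j=0,\dots,T$, let $K^{(j)}$ be the sublevel set of volume $2^{-j}|\Omega|$. It exists because level sets have volume zero. Fix John coordinates of $K^{(j)}$, and in them a grid of half-open cubes of side $h$. Let $\mathcal U_j$ consist of all unions of cubes meeting $\Omega$ that have diameter at most $3n$. These families are deterministic. Define the event

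$$\mathcal E=\{\,|\xi_s(U)|\le h\ \text{ for all }s\le T,\ j\le T\text{ and }U\in\mathcal U_j\,\}.$$

*Lemma 5:* If $N\ge h^{-n-4}$, then $P\{\mathcal E\}\ge1-e^{-\sqrt N}$.

*Proof:* In the $j$th coordinates, $\Omega\subset B(0,C2^j)$. A member of $\mathcal U_j$ is specified by one cube meeting $\Omega$ and a subset of the $Ch^{-n}$ cubes near it. So $\mathcal U_j$ has at most

$$(C2^T/h)^n\,2^{Ch^{-n}}\le\exp(Ch^{-n})$$

members.

Fix $s$ and $U$, and condition on the past. Since $3/N\le h/2$, Hoeffding's inequality gives $P\{|\xi_s(U)|>h\}\le2e^{-Nh^2/2}$. We have $Nh^2\ge h^{-n-2}$ and $Nh^2\ge N^{3/5}$. A union bound thus gives failure probability at most $e^{-Nh^2/4}\le e^{-\sqrt N}$. ■

*Proposition 3:* On $\mathcal E$ we have $\|\xi_0\|\le T^{-q}$. If, in addition, generation $t<T$ is regular, then $\|1_{K_t}\xi_{t+1}\|\le T^{-q}$.

*Proof:* We begin with the second claim. Choose $j$ such that

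$$2^{-j-1}<|K_t|/|\Omega|\le2^{-j}.$$

By (8), $j\le T$. In the $j$th coordinates, $K_t\subset K^{(j)}\subset B(0,n)$ and $|K_t|\ge c$.

Let $A\subset K_t$ be convex, and let $S_r$ be the closed neighborhood of $\partial A$ of radius $r\sqrt n\,h$. We use only integers $1\le r\le n(q+1)+1$, for which $|S_r|\le Ch$.

The union of the cubes contained in $A$ and the union of the cubes meeting $A$ both belong to $\mathcal U_j$. Their difference lies in $S_1$. Hence

$$|\xi_{t+1}(A)|\le h+\nu_t(S_1). \tag{13}$$

To bound the last term, put

$$p(r)=\max_{u\le t}\ \sup_{z\in\Re^n}\nu_u(S_r+z).$$

Every member of generation $u$ lies in $\Omega$, and is either an initial point or an earlier offspring. Cover $(S_r+z)\cap\Omega$ by the cubes that meet it. Their union belongs to $\mathcal U_j$ and lies in $S_{r+1}+z$. Since $m_0\le C$ in these coordinates, the event $\mathcal E$ gives

$$\pi_u(S_r+z)\le CTh+\sum_{s<u}\nu_s(S_{r+1}+z).$$

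Now $\nu_u(S_r+z)=E\,\pi_u(S_r+z-Fd)$, with $d\sim D_u$. Apply these two relations $n$ times. For $u_1\le t$ we obtain

$$\nu_{u_1}(S_r+z)\le CT^nh+\sum_{u_1>u_2>\dots>u_{n+1}}E\,\nu_{u_{n+1}}\Big(S_{r+n}+z-\sum_{i=1}^nF_id_i\Big),$$

where the $d_i\sim D_{u_i}$ and $F_i\sim g$ are independent. The sum has at most $T^n$ terms.

If (11) holds, then $\sum_iF_id_i$ has conditional density at most $C\eta^{-n}$. The conditional expectation of the term is then at most $C\eta^{-n}|S_{r+n}|\le C\eta^{-n}h$. Otherwise we bound the term by $p(r+n)$. Lemma 4 gives

$$p(r)\le CT^n\eta^{-n}h+\frac CT\,p(r+n)=CT^{-q-1}+\frac CT\,p(r+n).$$

Iterate $q+1$ times from $r=1$, and use $p\le1$ at the end. This yields $p(1)\le CT^{-q-1}$, and the second claim follows from (13).

For the first claim, take $j=0$ and $A\subset\Omega$. The argument for (13) gives $|\xi_0(A)|\le h+m_0(S_1)\le Ch\le T^{-q}$. ■

### C. The Population Follows Its Shadow

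Put

$$\gamma=(n+4)\big(\lceil L\rceil+4n^2+10n+5\big),$$

so that $h^{-n-4}=T^\gamma$.

*Theorem 5.1:* Let $f$ be a convex landscape, let $G$ hold, and let $T\ge T_0$ and $N\ge T^\gamma$. Then generation $T$ is regular with probability at least $1-e^{-\sqrt N}$.

*Proof:* We argue by induction on the event $\mathcal E$ of Lemma 5. Generation 0 is regular by Proposition 3. Suppose that generation $t<T$ is regular. Each $\psi_s$ vanishes outside $K_s$, so (6) and Propositions 2 and 3 give

$$\|\pi_{t+1}-m_{t+1}\|\le(T+1)\,T^b\,T^{-q}\le\eta.$$

Hence generation $t+1$ is regular. ■

## VI. Convergence Time Analysis

By (8), the sublevel set must be small whenever the shadow is large at some point. It remains to show that the shadow grows. Parents are retained under plus selection, so any positive rate of offspring near a good point produces geometric growth there. We keep the offspring near that point by choosing the signs of the scale factors.

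*Lemma 6 ([2]):* For any $z_1,\dots,z_k\in\Re^n$ there are signs $\sigma_i=\pm1$ with the following property. Each partial sum $\sum_{i\le j}\sigma_iz_i$ is a linear combination of at most $n$ of the vectors $z_1,\dots,z_j$, with coefficients of modulus at most 2.

*Proof:* We recall the argument of [2]. Maintain coefficients $a_i\in[-1,1]$ such that $\sum_{i\le j}a_iz_i=0$ and at most $n$ of them differ from $\pm1$. Introduce $z_{j+1}$ with coefficient 0. If $n+1$ coefficients now differ from $\pm1$, move them along a linear dependence of their vectors until one reaches $\pm1$.

A coefficient equal to $\pm1$ is never changed again, and defines $\sigma_i$. The signs left at the end are chosen arbitrarily. With the coefficients of stage $j$, the $j$th partial sum equals $\sum_{i\le j}(\sigma_i-a_i)z_i$. ■

*Lemma 7:* Let $s\le t$, $y\in\Re^n$ and $\alpha\ge1$. Let $B_s\supset\dots\supset B_t$ be convex sets, symmetric about the origin, such that

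$$y+B_u\subset K_u,\qquad K_u-K_u\subset\alpha B_u\qquad(s\le u\le t).$$

Then

$$m_t(y)\ge\Big(1+\frac c\alpha\Big)^{t-s}\inf_{K_s}m_s. \tag{14}$$

*Proof:* Let $z_u=F_ud_u$, with independent $F_u\sim g$ and $d_u\sim D_u$. For $I\subset\{s,\dots,t-1\}$, put

$$y_u=y+\sum_{v\in I,\ v\ge u}z_v.$$

Expanding (4) gives

$$m_t(y)=\sum_IE\Big[m_s(y_s)\prod_{u=s}^t1\{y_u\in K_u\}\Big].$$

Let $p=P\{|F|\le1/(2n\alpha)\}$. By (2), $p\ge c/\alpha$. Write $\#I$ for the number of elements of $I$. With probability $p^{\#I}$, all $F_v$ with $v\in I$ satisfy this bound. In that case $z_v\in B_u/(2n)$ whenever $v\in I$ and $v\ge u$.

Condition on the $|F_v|$ and the $d_v$. The signs of the $F_v$ remain independent and uniform. Apply Lemma 6 with the vectors listed by decreasing $v$. At least one choice of signs gives $y_u-y\in B_u$, hence $y_u\in K_u$, for all $u$.

The term indexed by $I$ is therefore at least $(p/2)^{\#I}\inf_{K_s}m_s$. Summing over $I$ gives (14). ■

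*Theorem 6.1:* Let $G$ hold. There are constants $c,C,T_0$, depending only on $n$ and $g$, with the following property. Let the $(N+N)$ DE minimize a convex landscape, and let $T\ge T_0$ and $N\ge T^\gamma$. Then, with probability at least $1-e^{-\sqrt N}$, for all $t\le T$,

$$2^{-t-1}\le\frac{|K_t|}{|\Omega|}\le2\exp\Big(-\frac{c\,t}{\ln T}\Big). \tag{15}$$

If the landscape is $\kappa$-balanced, then on the same event

$$\frac{|K_t|}{|\Omega|}\le CT^n\exp\Big(-\frac{c\,t}\kappa\Big). \tag{16}$$

*Proof:* By Theorem 5.1, we may assume that generation $T$ is regular. The lower bound in (15) is part of (8).

Suppose that $s<t\le T$ and $|K_t|\ge|K_s|/2$. In John coordinates of $K_t$, the body $K_s$ contains $B(0,1)$ and has volume at most $C$. So $K_s\subset B(0,C)$. Apply Lemma 7 between generations $s+1$ and $t$, with $y=0$, $B_u=B(0,1)$ and $\alpha=2C$. Together with (9) and (8), it gives

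$$(1+c)^{t-s-1}\,\frac{c\,T^{-L-4n}}{|K_s|}\le m_t(0)\le\frac{CT^n}{|K_t|}.$$

Hence $t-s\le C\ln T$. The volume is thus halved in every stretch of more than $C\ln T$ generations within the horizon. This proves (15).

For a balanced landscape, take $y=x^*$ and

$$B_u=(K_u-x^*)\cap(x^*-K_u).$$

These sets are nested and symmetric. By (1) and convexity, $K_u-x^*\subset\kappa B_u$, so $K_u-K_u\subset2\kappa B_u$. Lemma 7 with $s=0$, and (8), give

$$\frac{(1+c/\kappa)^t}{|\Omega|}\le m_t(x^*)\le\frac{CT^n}{|K_t|}.$$

This proves (16). ■

*Corollary 6.2:* Let $G$ hold, and let $f$ be a continuous convex function on $\Omega$ whose minimizers have volume zero. For $0<\varepsilon\le e^{-3}$, put $k=\ln(1/\varepsilon)$ and

$$T=\lceil Ck\ln k\rceil,$$

with $C=C(n,g)$ large enough. If $f$ is $\kappa$-balanced, one may instead take

$$T=\lceil C\kappa(k+\ln\kappa)\rceil.$$

If $N\ge T^\gamma$, then with probability at least $1-e^{-\sqrt N}$ every member $x$ of generation $T$ satisfies

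$$f(x)-\min_\Omega f\le\varepsilon\Big(\max_\Omega f-\min_\Omega f\Big).$$

For $N=\lceil T^\gamma\rceil$, the number of evaluations is $O(T^{\gamma+1})$, which is polylogarithmic in $1/\varepsilon$.

*Proof:* For these choices of $T$, (15) or (16) gives $|K_T|\le\varepsilon^n|\Omega|$. Let $x^*$ be a minimizer, and write the worst fitness of generation $T$ as $\min f+\theta(\max f-\min f)$. By convexity, $K_T\supset x^*+\theta(\Omega-x^*)$. Comparing volumes gives $\theta\le\varepsilon$. ■

*Remark 2:* By the lower bound in (15), reaching $|K_t|\le\varepsilon^n|\Omega|$ within the horizon takes at least $n\log_2(1/\varepsilon)-1$ generations. For this target and fixed $n$, the number of generations is thus of the right order on balanced landscapes. On the others it is within a factor $O(\log\log(1/\varepsilon))$ of the right order.

## VII. Conclusion

Renewal estimates for continuous EAs need a lower bound on progress. For the $(N+N)$ DE with a heavy-tailed scale factor, we obtained such a bound on every convex landscape. A renewal is a halving of the sublevel volume, and with high probability consecutive renewals are $O(\log T)$ generations apart. No step size or covariance matrix is adapted, and no smoothness is required.

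The reason is that a surviving line of descent can be contracted toward any point of the current sublevel set at little cost in probability. This prevents collapse. The heavy tail of the scale factor then limits the amplification of sampling errors to a polynomial in $T$.

The result leaves several questions open. The population must grow like a power of $\log(1/\varepsilon)$, with an exponent of order $n^3$ for fixed $g$, so the bounds are not a guide to practical population sizes. We do not know whether a size independent of $\varepsilon$ suffices, or whether the factor $\ln T$ in (15) can be removed. The proof also uses the sharp threshold of plus selection and the absence of crossover. Extending it to the one-to-one selection and binomial crossover of [15] is the natural next step.
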